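\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\guess}{\hat\theta}
\newcommand{\done}{\hfill$\square$}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Guessing the Sample: A Short Proof of the\\ Pure Equilibrium Characterization for the Private Sampling Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the private sampling game of Miehling, Dong, Langbort, and Ba\c{s}ar, an attacker with a beta prior sees one Bernoulli sample from an uncertain target, while a defender knows the Bernoulli parameter $p$ but not the sample. Those authors showed that there is at most one pure strategy equilibrium (up to the defender's tie at $p=1/2$) and found the three disjoint parameter regions in which one exists. We give a shorter proof of this result in full. Against any pure strategy, the defender can simply guess the likelier sample and guard the target to which that sample leads. The possible equilibria and their uniqueness then follow from one fact: the two error rates of this guess sum to less than one. Special functions enter only at the end, to put one condition in its original form.
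\end{abstract}

\section{INTRODUCTION}

An intruder who probes a system learns something about what its parts are worth. The operator of the system already knows their worth, but may not know what the probe returned. Each side must then use what it knows to estimate what the other knows.

Miehling, Dong, Langbort, and Ba\c{s}ar \cite{miehling} modeled this situation by a zero-sum game with two targets and one private sample. Their main result \cite[Lemma~2]{miehling} lists the pure strategy equilibria. Either both players always choose the uncertain target, or both always choose the known target, or the attacker follows its sample. Each outcome has an explicit parameter region, and the regions do not overlap.

This paper derives the result by viewing the defender as a guesser. An attacker using a pure strategy either ignores its sample and is always caught, or acts on it and is caught exactly when the defender guesses the sample correctly. The guess does not depend on the attacker's strategy, so its two error rates carry all the information about capture that the analysis needs.

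\subsection{Background \& Related Work}

The game draws on strategic experimentation \cite{bolton}, where agents choose between a risky and a safe alternative, and on security games \cite{sinha}, where a defender allocates protection among targets. To our knowledge, the only earlier proof of the characterization is the one in \cite{miehling}. It expands both players' expected payoffs and then treats the four pure attacker strategies in turn, with a separate defender response for each. Recurrences for the incomplete beta function are used twice: to exclude the attacker who acts against its sample, and to describe the region in which the attacker follows it. Disjointness of the regions is stated without a separate argument.

Related steps appear in other games. In the privacy games of \cite{chen}, one agent tries to discover another's binary type. In the search game of \cite{alpern}, a player with a binary signal has the same four pure strategies as our attacker, and opposing the signal is eliminated by dominance.

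Our tools are classical. The guess is the maximum a posteriori rule. One minus the sum of its error rates is Youden's index \cite{youden}, whose sign is that of the determinant of a $2\times2$ table. Adding two incentive constraints to obtain monotonicity is standard in mechanism design \cite{myerson}, and \cite{miehling} also combines the two constraints. Our last step rederives two known recurrences \cite[\S8.17(iv)]{dlmf}.

\subsection{Contribution}

The characterization is due to \cite{miehling}; our contribution is the proof. One defender rule replaces the four responses, and no payoff expansion is needed. One inequality, proved without evaluating an integral, both excludes acting against the sample and gives disjointness. As a by-product, the classification extends to every prior that has mass on both sides of $1/2$ and no atom at $1/2$. No result of \cite{miehling}, or of any other reference, is used in the proofs.

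\section{THE GAME MODEL}

Fix $R,c,\alpha_0,\beta_0>0$ and $0<\gamma<1$, and put $n=\alpha_0+\beta_0$. A parameter $p\sim\mathrm{Beta}(\alpha_0,\beta_0)$ is shown only to the defender. A sample $\theta\sim\mathrm{Bernoulli}(p)$ is shown only to the attacker. Each player then picks one of two targets, $a$ or $b$, without seeing the other's choice.

\subsection{Payoffs \& Strategies}

Given $p$, attacking $a$ earns $pR$ in expectation and attacking $b$ earns $\gamma R$. If the two choices coincide, the attacker is caught and pays $c$. The attacker's net payoff is the defender's cost. Write
\begin{align*}
m_\theta=\Ex[p\mid\theta]=\frac{\alpha_0+\theta}{n+1},\qquad
x_\theta=\frac{R}{c}\,(m_\theta-\gamma).
\end{align*}
Thus $x_\theta$ is the reward advantage of $a$ over $b$ after sample $\theta$, in units of the capture cost, and $x_0<x_1$.

Label the targets $a=+1$ and $b=-1$. A pure attacker strategy is a pair $s=(s_0,s_1)$, where $s_\theta$ is the target attacked after sample $\theta$. It is \emph{pooling} if $s_0=s_1$ and \emph{separating} otherwise. A pure defender strategy assigns a target to each $p$.

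As in \cite{miehling}, a pair of strategies is a (saddle-point) equilibrium if each player's choice is optimal given its own information, for every $\theta$ and every $p$. Payoffs are affine in a player's own mixing probability, so only pure deviations need to be tested. Against a separating attacker the defender is indifferent at $p=1/2$, an event of probability zero. Uniqueness is therefore meant up to this one choice, as it must also be in \cite{miehling}.

\subsection{Best Responses}

Given $p$, a likeliest value of the sample is $\guess=\Ind\{p>1/2\}$. The error rates of this guess are
\begin{align*}
e_0=P(\guess=1\mid\theta=0),\qquad e_1=P(\guess=0\mid\theta=1).
\end{align*}

\begin{lemma}\label{lem:guess}
Let $s$ be a pure attacker strategy. Guarding $s_{\guess}$ is a best response to $s$, and it is the only one unless $s$ is separating and $p=1/2$. In turn, $s$ is a best response to this rule if and only if, for $\theta=0,1$,
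\begin{align}\label{eq:ic}
s_\theta x_\theta\ge
\begin{cases}
1 & \text{if $s$ is pooling},\\
1-2e_\theta & \text{if $s$ is separating}.
\end{cases}
\end{align}
Moreover, $e_0+e_1<1$.
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:guess}.

\section{PURE STRATEGY EQUILIBRIA}

We can now state the main result of \cite{miehling}. Here $B$ is the beta function, and $I_{1/2}(\alpha_0,\beta_0)=P(p\le1/2)$ is the regularized incomplete beta function at $1/2$.

\begin{lemma}[{\cite[Lemma~2]{miehling}}]\label{lem:main}
Up to the defender's choice at $p=1/2$, there is at most one pure strategy equilibrium. The possibilities are the following, and their three conditions are mutually exclusive.
\begin{enumerate}
\item Both players always choose $a$. This is an equilibrium if and only if $m_\theta R-c\ge\gamma R$ for $\theta=0,1$.
\item Both players always choose $b$. This is an equilibrium if and only if $\gamma R-c\ge m_\theta R$ for $\theta=0,1$.
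\item The attacker chooses $a$ exactly when $\theta=1$, and the defender chooses $a$ exactly when $p>1/2$. This is an equilibrium if and only if $I_{1/2}(\alpha_0,\beta_0)$ lies in
\begin{align*}
\bigg[&\frac12\Big(1+\frac Rc(\gamma-m_1)\Big)+\frac{2^{-n}}{\alpha_0B(\alpha_0,\beta_0)},\\
&\frac12\Big(1+\frac Rc(\gamma-m_0)\Big)-\frac{2^{-n}}{\beta_0B(\alpha_0,\beta_0)}\bigg].
\end{align*}
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:main}.

\subsection{Equilibrium Discussion}

We first interpret the third region and then consider other priors. The proof shows that the interval condition says
\begin{align}\label{eq:sep}
x_0\le 2e_0-1\quad\text{and}\quad x_1\ge1-2e_1 .
\end{align}
In particular, it requires $(m_1-m_0)R\ge2c(1-e_0-e_1)$. The attacker can follow its sample only if the sample moves the expected reward enough to pay for being predictable.

All three regions are nonempty. The first occurs when $\gamma<m_0$ and $c$ is small, and the second when $\gamma>m_1$ and $c$ is small. For the uniform prior and $\gamma=1/2$, we have $e_0=e_1=1/4$ and $x_1=-x_0=R/(6c)$, so the third occurs exactly when $R\ge3c$.

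Only the last paragraph of Appendix~\ref{app:main} uses the form of the beta density. The rest needs $P(p=1/2)=0$, positive mass on each side of $1/2$, and $m_0<m_1$. The last property follows from the second, since Bayes' rule gives $m_1-m_0=\mathrm{Var}(p)/(\mu(1-\mu))$ with $\mu=\Ex[p]$. Hence Lemma~\ref{lem:main} holds for every prior on $[0,1]$ with the first two properties, taking $m_\theta=\Ex[p\mid\theta]$ and using \eqref{eq:sep} as the third condition.

\section{CONCLUDING REMARKS}

The pure equilibria of the private sampling game are determined by the attacker's two reward advantages and the two error rates of the defender's guess. Their form and uniqueness rest on the guess being better than chance, and conjugacy of the prior serves only to evaluate these four numbers. We have not treated mixed equilibria, where the defender's best response need not be given by this guess.

\appendices

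\section{Proofs}

\subsection{Proof of Lemma \ref{lem:guess}}
\label{app:guess}

The defender's choice affects its cost only through capture, so it guards the target more likely to be attacked. Given $p$, target $s_{\guess}$ is attacked with probability $1$ if $s$ is pooling and $\max\{p,1-p\}$ if $s$ is separating. This proves the first claim.

Against this rule, an attacker with sample $\theta$ escapes with probability $\varepsilon$, where $\varepsilon=0$ if $s$ is pooling and $\varepsilon=e_\theta$ otherwise. Switching targets gives up the reward $c\,s_\theta x_\theta$ and changes the capture probability from $1-\varepsilon$ to $\varepsilon$. So the switch gains nothing if and only if $s_\theta x_\theta\ge1-2\varepsilon$, which is \eqref{eq:ic}.

Finally, let $P_{ij}=P(\theta=i,\guess=j)$. Each guess is made with positive probability and is more often right than wrong, because $P(\theta=\guess\mid p)>1/2$ for $p\ne1/2$. That is, $P_{00}>P_{10}$ and $P_{11}>P_{01}$. Multiplying these and dividing by $P(\theta=0)P(\theta=1)$ gives $(1-e_0)(1-e_1)>e_0e_1$, or $e_0+e_1<1$. \done

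\subsection{Proof of Lemma \ref{lem:main}}
\label{app:main}

By Lemma~\ref{lem:guess}, the pure equilibria are the pairs $(s,s_{\guess})$ that satisfy \eqref{eq:ic}. For pooling $s$, this means $x_0,x_1\ge1$ (on $a$) or $x_0,x_1\le-1$ (on $b$), which are conditions 1) and 2). For separating $s$, adding the two inequalities in \eqref{eq:ic} gives
\begin{align*}
s_1(x_1-x_0)\ge2(1-e_0-e_1)>0 .
\end{align*}
Since $x_0<x_1$, this forces $s=(-1,+1)$. The pair is then the one in 3), and \eqref{eq:ic} reads \eqref{eq:sep}. As $e_0,e_1<1$, condition \eqref{eq:sep} implies $x_0<1$ and $x_1>-1$. It thus excludes 1) and 2), which also exclude each other. This proves disjointness and uniqueness.

It remains to rewrite \eqref{eq:sep}. Let $f$ be the prior density and put
\begin{align*}
g(p)=(\alpha_0-np)f(p)=\frac{d}{dp}\,\frac{p^{\alpha_0}(1-p)^{\beta_0}}{B(\alpha_0,\beta_0)} .
\end{align*}
By Bayes' rule, the posterior density is $npf/\alpha_0=f-g/\alpha_0$ after $\theta=1$, and $n(1-p)f/\beta_0=f+g/\beta_0$ after $\theta=0$. Integrating over $(0,1/2)$, with $I=I_{1/2}(\alpha_0,\beta_0)$ and $K=2^{-n}/B(\alpha_0,\beta_0)$, gives
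\begin{align*}
e_1=I-K/\alpha_0,\qquad 1-e_0=I+K/\beta_0 .
\end{align*}
So \eqref{eq:sep} is equivalent to
\begin{align*}
\frac{1-x_1}{2}+\frac{K}{\alpha_0}\le I\le\frac{1-x_0}{2}-\frac{K}{\beta_0},
\end{align*}
which is condition 3). \done

\end{document}
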